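\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ZeroExt}[1]{\ensuremath{{\tt 0\mbox{-}Ext}[{#1}]}}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1~~}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\Large\bf Limits of $L$-convexity on extended modular complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dvorak and Kolmogorov introduced $L$-convex functions on extended modular complexes in order to classify the generalized minimum $0$-extension problem $\ZeroExt{\mu,F}$. They asked whether these functions cover all tractable finite-valued constraint languages. We show that they do not, even if the complex may have any finite size and each cost function may be replaced by a gadget, with only the optimal values of instances required to be preserved. The counterexample consists of unary and binary functions on four labels, with values in $\{0,1,2\}$.

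For the same kind of reductions, we show that there is an infinite strict hierarchy between Hirai's modular complexes and the extended ones. For every $m\ge2$ there is a tractable problem $\ZeroExt{\mu,F}$ with $|F|=1$ that reduces to level $m$ of this hierarchy but not to level $m-1$. Finally, submodular functions on a finite lattice admit such a reduction to $L$-convex functions if and only if the lattice is modular.

All three lower bounds come from a localization theorem, which moves a reduction into a single interval of the complex.
\end{abstract}

\section{Introduction}

Let $D$ be a finite set of labels. A {\em finite-valued language} over $D$ is a set $\Phi$ of functions $f:D^n\to\mathbb Q$ of various arities. A {\em term} is a function of $\Phi$ applied to a tuple of variables, and a {\em $\Phi$-instance} is a sum of terms with positive rational weights. A finite language is {\em tractable} if its instances can be minimized in polynomial time. This is the case if $\Phi$ has a binary symmetric fractional polymorphism, since the Basic LP relaxation (BLP) is then exact~\cite{KTZ}. All other finite-valued languages are NP-hard~\cite{TZ}.

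An important example is given by a metric $\mu$ on $D$ and a set $F$ of pairs of labels:
$$
\ZeroExt{\mu,F}=\{\mu\}\;\cup\;\{\mu(\cdot,d):d\in D\}\;\cup\;\{\min_{d\in U}\mu(\cdot,d):U\in F\}.
$$
For $F=\varnothing$ this is the minimum $0$-extension problem. Hirai~\cite{H1,H2} solved its tractable cases using {\em $L$-convex functions on modular complexes}. Dvorak and Kolmogorov~\cite{DK} classified the problem for all $F$. To do so they added a relation $\sqsubseteq$ to the complex, obtaining {\em extended modular complexes}. The resulting class contains $L^\natural$-convex, $k$-submodular, skew bisubmodular and strongly tree-submodular functions, as well as submodular functions on chains.

We study how far this theory can be improved, in two directions. The first is the opening question of~\cite[Section~7]{DK}: does every tractable finite-valued language consist of $L$-convex functions on some extended modular complex? The second is whether the extension is needed at all. For instance, submodular functions on a chain can be encoded by submodular set functions, which Hirai's theory already covers. One could hope for a similar encoding of $\ZeroExt{\mu,F}$.

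\subsection{Simulation by $L$-convex functions}

The example of chains shows that a language may lie outside a class only because of the way its labels are encoded. We therefore allow a change of domain and auxiliary variables.

All complexes in this paper are finite. For an extended modular complex $\Gamma$ on nodes $V$, let $\Phi_\Gamma$ be the set of $L$-convex functions $\Gamma^n\to\Rbar=\mathbb R\cup\{\infty\}$, $n\ge1$. Let $\langle\Phi_\Gamma\rangle$ be the set of functions obtained from $\Phi_\Gamma$-instances by minimizing over some of the variables.

\begin{definition}\label{def:sim}
An {\em interpretation} of $\Phi$ in $\Gamma$ consists of an integer $r\ge1$ and, for each $f\in\Phi$ of arity $n$, a function $\hat f:(V^r)^n\to\Rbar$ in $\langle\Phi_\Gamma\rangle$. Replacing each $f$ by $\hat f$ turns a $\Phi$-instance $I$ into an instance $\hat I$.
\begin{itemize}
\item[\rm(a)] $\Gamma$ {\em simulates} $\Phi$ if some interpretation satisfies $\min\hat I=\min I$ for all $I$.
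\item[\rm(b)] Let $\bot\in D$ be a distinguished label, and let $I(\bot)$ be the cost of the constant labeling $\bot$. $\Gamma$ {\em weakly simulates} $\Phi$ if some interpretation satisfies the following for all $I$: $\min\hat I=I(\bot)$ if the constant labeling $\bot$ minimizes $I$, and $\min\hat I<I(\bot)$ otherwise.
\end{itemize}
\end{definition}

If $\Phi\subseteq\Phi_\Gamma$ then $\Gamma$ simulates $\Phi$. Every simulation is a weak simulation. A weak simulation only has to detect whether the labeling $\bot$ can be improved, and may distort the size of the improvement arbitrarily. Below, $D$ is always a lattice with least element $\bot$ and greatest element $\top\ne\bot$.

\myparagraph{Our results}
The first theorem answers the question of Dvorak and Kolmogorov in the negative.

\begin{theorem}\label{th:four}
There is a finite language $\Phi_4$ of unary and binary functions on four labels, with values in $\{0,1,2\}$, such that BLP solves $\Phi_4$ and no extended modular complex weakly simulates $\Phi_4$.
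\end{theorem}

Four labels are necessary for a tractable language that is not simulated, unless $\mathrm P=\mathrm{NP}$. Indeed, on at most three labels the core of a tractable language is then submodular on a chain or skew bisubmodular~\cite{CCJK,HKP}. Both classes are $L$-convex~\cite[Section~1.2]{DK}, and passing to the core preserves optimal values~\cite{TZ}.

To state the second theorem we measure how far $\sqsubseteq$ departs from Hirai's setting, where $p\sqsubseteq q$ holds only if $(p,q)$ is a {\em Boolean pair}, i.e.\ the source and the sink of a cube. The {\em reach} of $\Gamma$ is the least $k\ge1$ such that, whenever $p\sqsubseteq q$, there is a sequence $p=p_0,p_1,\ldots,p_k=q$ in which every $(p_{i-1},p_i)$ is a Boolean pair (possibly with $p_{i-1}=p_i$). Hirai's modular complexes are exactly the complexes of reach~$1$.

\begin{theorem}\label{th:reach}
For $m\ge1$ let $\Lambda_m$ be the lattice of subgroups of $(\mathbb Z/2^m\mathbb Z)^3$, let $\mu_m$ be the path metric of its Hasse diagram, and let $F=\{\{\bot,\top\}\}$. Then $\ZeroExt{\mu_m,F}$ is tractable and is simulated by an extended modular complex of reach $m$. It is not weakly simulated by any extended modular complex of reach less than $m$.
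\end{theorem}

Without the single pair in $F$, reach $1$ suffices for every $m$~\cite{H1}. Thus the extension of~\cite{DK} cannot be replaced by gadgets over Hirai's complexes, or over complexes of any bounded reach. Since $|\Lambda_m|\le2^{9m}$, some problems on $|D|$ labels need reach $\Omega(\log|D|)$.

The third theorem determines which lattices the theory covers.

\begin{theorem}\label{th:lattices}
Let $\Lambda$ be a finite lattice. If $\Lambda$ is modular, then one extended modular complex simulates all finite-valued submodular functions on powers of $\Lambda$. Otherwise, some finite language of unary and binary submodular functions on $\Lambda$ is not weakly simulated by any extended modular complex.
\end{theorem}

The lower bounds in Theorems~\ref{th:four}--\ref{th:lattices} use no complexity assumption. They concern the term-by-term reductions of Definition~\ref{def:sim}, and not arbitrary polynomial-time reductions.

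\subsection{Earlier work on representability}

\v Zivn\'y, Cohen and Jeavons~\cite{ZCJ} showed that some submodular set functions cannot be expressed by cuts. The work closest to ours is that of Iwamasa~\cite{Iwa}. He encodes each label by a tuple and requires a retraction onto the codewords that does not increase costs, which guarantees that optimal values are preserved. For particular encodings, he proves that some bisubmodular and $k$-submodular functions cannot be represented by submodular set functions. Our lower bounds hold for all encodings, and the target ranges over an infinite family of classes.

The operations behind $\Phi_4$ are those of bisubmodularity with a top label added. They are a degenerate form of the {\em 1-defect chains} of Jonsson, Kuivinen and Thapper~\cite{JKT}. Submodular functions on non-distributive lattices were studied by Krokhin and Larose~\cite{KL}, and form a tractable language on every finite lattice~\cite{KTZ}. To our knowledge, no tractable finite-valued language was previously shown to resist simulation by all extended modular complexes.

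Three ideas in the proofs come from elsewhere. We use an instance with one variable per label, as in the theory of cores~\cite{TZ}. We use the monotone differences of submodular functions, due to Topkis~\cite{Top}. Finally, we read off the characteristic of a ring from a frame in a modular lattice, a method that goes back to von Neumann. In particular, Herrmann and Huhn~\cite{HH} showed that $\Lambda_2$ does not embed in a complemented modular lattice, and Lemma~\ref{lemma:doubling} is a quantitative variant of this fact for finite lattices.

\medskip
Section~\ref{sec:background} collects the facts we need about $L$-convexity. Section~\ref{sec:local} states the localization theorem, and Section~\ref{sec:four} constructs $\Phi_4$. The remaining proofs are in Section~\ref{sec:proofs}, and open questions are in Section~\ref{sec:open}.

\section{Background on extended modular complexes}\label{sec:background}

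Unless stated otherwise, the material on complexes is from~\cite[Sections~2--4 and~5.1]{DK}.

\myparagraph{Complexes}
Consider a connected graph with positive edge lengths and path metric $\mu_\Gamma$, in which each edge is the only shortest path between its ends. Let $I(p,q)$ be the set of nodes on shortest $p$-$q$ paths. The graph is {\em modular} if $I(p,q)\cap I(q,s)\cap I(p,s)\ne\varnothing$ for all $p,q,s$. A {\em modular complex} is a modular graph oriented so that opposite edges of each 4-cycle are parallel.

The orientation is acyclic and defines a partial order $\preceq$. Two nodes with a common lower bound have a meet, and dually. For $p\preceq q$, the interval $[p,q]$ equals $I(p,q)$ and is a modular lattice, on which $\mu_\Gamma(p,\cdot)$ satisfies the submodular inequality with equality. If $(p,q)$ is a Boolean pair with $p\ne q$, then $q$ is a join of elements covering $p$~\cite[Proposition~6.5]{CCHO}.

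An {\em extended modular complex} also has a reflexive relation $\sqsubseteq$ that contains all edges, is contained in $\preceq$, and satisfies two axioms:
\begin{itemize}
\item If $p\sqsubseteq q$ and $p\preceq a\preceq b\preceq q$, then $a\sqsubseteq b$.
\item Each set $\mathcal L^+_p=\{q:p\sqsubseteq q\}$ is closed under existing joins, and each set $\mathcal L^-_p=\{q:q\sqsubseteq p\}$ is closed under existing meets.
\end{itemize}
Such a relation contains all Boolean pairs. We call an interval $[p,q]$ with $p\sqsubseteq q$ a {\em cell}. By the first axiom, subintervals of cells are cells.

The Hasse diagram of a finite modular lattice $\Lambda$, with unit lengths and with $\sqsubseteq$ equal to the lattice order, is an extended modular complex. We denote it by $\Gamma_\Lambda$. Cartesian products of extended modular complexes, with $\sqsubseteq$ defined componentwise, are again extended modular complexes. A product of cubes is a cube, so the reach of $\Gamma^r$ is at most that of $\Gamma$.

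\myparagraph{$L$-convex functions}
Call a set of nodes {\em $\sqsubseteq$-connected} if it is connected in the undirected graph of $\sqsubseteq$. For $f:V\to\Rbar$ put $\dom f=\{p:f(p)<\infty\}$ and $f^*([p,q])=f(p)+f(q)$. The function $f$ is {\em $L$-convex} if $\dom f$ is $\sqsubseteq$-connected and
\begin{equation}\label{eq:L}
f^*(P)+f^*(Q)\;\ge\;f^*(P\cap Q)+\sum_U c_U f^*(U)
\end{equation}
for any two cells $P,Q$ with a common node. Here $c$ is a certain probability distribution on cells that does not depend on $f$, and the sum is over its support. We need only one further property of $c$: if some cell contains both $P$ and $Q$, then $c$ is concentrated on the smallest such cell.

Reversing the edges and the relation $\sqsubseteq$ gives the {\em reverse} of $\Gamma$. It has the same $L$-convex functions and the same reach.

Let $\delta_U$ be the function that equals $0$ on $U$ and $\infty$ elsewhere. For nodes $p,q$ there is a unique $s\in\mathcal L^-_p$ that lies in $I(u,q)$ for all $u\in\mathcal L^-_p$. It is denoted by $p\triangledown q$, and in a product it is computed componentwise. A {\em binary symmetric fractional polymorphism} of a language is a random commutative operation $\phi$ with $\mathbb E\,f(\phi(x,y))\le\frac12(f(x)+f(y))$ for all its functions $f$ and all tuples $x,y$.

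\begin{theorem}[{\cite[Theorems~20, 21 and Sections~5.5, 5.7, 6.1]{DK}}]\label{th:DK}
Let $\Gamma$ be an extended modular complex, and let $f$ be $L$-convex on $\Gamma$ with $\dom f\neq\varnothing$.
\begin{itemize}
\item[\rm(a)] $L$-convexity is preserved by sums, positive scaling and the addition of dummy coordinates. The metric $\mu_\Gamma$ and the functions $\delta_{\{p,q\}}$ with $p\sqsubseteq q$ are $L$-convex.
\item[\rm(b)] If $p\in\dom f$ is not a minimizer, then $f(q)<f(p)$ for some $q\in\mathcal L^+_p\cup\mathcal L^-_p$.
\item[\rm(c)] The set $\argmin f$ is $\sqsubseteq$-connected.
\item[\rm(d)] The set $\dom f$ is closed under $\triangledown$.
\item[\rm(e)] $\Phi_\Gamma$, and hence $\langle\Phi_\Gamma\rangle$, has a binary symmetric fractional polymorphism.
\end{itemize}
\end{theorem}

\myparagraph{Submodular functions}
Two immediate consequences of submodularity on a lattice are used repeatedly.
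\begin{itemize}
\item[(S1)] The zeros of a nonnegative submodular function form a sublattice.
\item[(S2)] If $g:S^2\to\mathbb R$ is submodular and $x\preceq x'$, then $g(x,\cdot)-g(x',\cdot)$ is nondecreasing.
\end{itemize}

\section{Localization to a cell}\label{sec:local}

A simulation may represent different labels by distant nodes, which need not have a meet or a join. We show that this freedom does not help for the following languages.

\begin{definition}\label{def:anchored}
A finite, finite-valued language $\Phi$ over a finite lattice $\Lambda$ is {\em anchored} if it has three properties.
\begin{itemize}
\item[\rm(A1)] $\Phi$ contains unary functions $w^+,w^-$ with $w^+(\top)>w^+(\bot)$ and $w^-(\top)<w^-(\bot)$.
\item[\rm(A2)] Some instance $E(x,y)$ attains its minimum at $(\bot,\bot)$ and at $(d,\top)$ for all $d\in\Lambda$, but not at $(d,\bot)$ for any $d\ne\bot$.
\item[\rm(A3)] Some instance $A$ with variables $x_{de}$, one for each pair $d\le e$ in $\Lambda$, has exactly three minimizers: the constant labeling $\bot$, the labeling $\pi_1$ given by $x_{de}=d$, and the labeling $\pi_2$ given by $x_{de}=e$.
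\end{itemize}
\end{definition}

The functions of $\Phi$ need not be submodular on $\Lambda$. In (A3) we always write $u=x_{\bot\top}$ and $v=x_{\top\top}$. On the three minimizers, $(u,v)$ equals $(\bot,\bot)$, $(\bot,\top)$ and $(\top,\top)$, respectively.

\begin{theorem}[localization]\label{th:local}
Suppose that $\Gamma$ weakly simulates an anchored language $\Phi$ over $\Lambda$. Then there are a cell $K$ of a power of $\Gamma$ or of its reverse, and an order-preserving map $\iota:\Lambda\to K$, with the following property. Let $S$ be the sublattice of $K$ generated by $\iota(\Lambda)$. To each $f\in\Phi$ of arity $n$ one can assign a submodular function $\tilde f:S^n\to\mathbb R$ so that:
\begin{itemize}
\item[\rm(a)] $\tilde f(\iota(d))=f(d)$ for all $d\in\Lambda^n$.
\item[\rm(b)] For every $\Phi$-instance $J$ with $n+\ell$ variables, all $d\in\Lambda^n$ and all $y\in S^\ell$,
$$
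\tilde J(\iota(d),y)\;\ge\;\min_{e\in\Lambda^\ell}J(d,e).
$$
\end{itemize}
\end{theorem}

Here $\iota$ is applied componentwise, and $\tilde J$ is obtained by replacing each $f$ by $\tilde f$. We allow $n=0$ in~(b), so that $J\ge0$ implies $\tilde J\ge0$. Both conclusions remain true if instances may contain additive constants.

For $0$-extension problems on lattices, localization leads to an exact criterion.

\begin{theorem}\label{th:criterion}
Let $\Lambda$ be a finite modular lattice, let $\mu$ be the path metric of its Hasse diagram, and let $F=\{\{\bot,\top\}\}$. For an extended modular complex $\Gamma$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\Gamma$ simulates $\ZeroExt{\mu,F}$.
\item[\rm(ii)] $\Gamma$ weakly simulates $\ZeroExt{\mu,F}$.
\item[\rm(iii)] $\Lambda$ is a homomorphic image of a sublattice of a cell of a power of $\Gamma$ or of its reverse.
\end{itemize}
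\end{theorem}

\section{A language on four labels}\label{sec:four}

Let $D=\{\bot,a,b,\top\}$ be the lattice in which $a$ and $b$ are incomparable. Define $x\sqcup y=x\vee y$ for comparable $x,y$, and $a\sqcup b=b\sqcup a=\bot$. We write $\ind{P}$ for the number that is $1$ if $P$ holds and $0$ otherwise. The language $\Phi_4$ consists of the following functions.
\begin{itemize}
\item The unary functions $\ind{x=a}$, $\ind{x=b}$, $\ind{x=\top}$ and $\ind{x\ne\top}$.
\item For each nonempty upward closed set $U\subseteq\{a,b,\top\}$ and each $j\in\{a,b,\top\}$, the function
$$
h_{U,j}(x,y)=\ind{x\in U}\cdot\ind{y\not\ge j}+\ind{y\text{ is incomparable with }j}.
$$
\item The function $f_4$ given by the table
$$
\begin{array}{c|cccc}
f_4(x,y)&y=\bot&y=a&y=b&y=\top\\ \hline
x=\bot&0&1&1&2\\
x=a&1&1&1&2\\
x=b&1&2&1&2\\
x=\top&0&0&0&0
\end{array}
$$
\end{itemize}
The obstruction is $f_4$. The other functions serve to make the language anchored.

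\begin{lemma}\label{lemma:tractable}
Every $f\in\Phi_4$ satisfies $f(z)+f(z')\ge f(z\wedge z')+f(z\sqcup z')$ for all tuples $z,z'$. Consequently, BLP solves $\Phi_4$.
\end{lemma}
\begin{proof}
For a unary function the condition is $f(a)+f(b)\ge2f(\bot)$, which holds. For the binary functions let $z=(x,y)$ and $z'=(x',y')$.

Consider $h_{U,j}$ and put $\alpha(x)=\ind{x\in U}$. Then
$$
\alpha(x\wedge x')\le\min\{\alpha(x),\alpha(x')\},\qquad \alpha(x\sqcup x')\le\max\{\alpha(x),\alpha(x')\}.
$$
If $y,y'$ are comparable, the second summand contributes equally to both sides. The inequality for the first summand follows by rearrangement, because $\ind{\cdot\not\ge j}$ is nonincreasing. Now let $\{y,y'\}=\{a,b\}$. For $j=\top$ the inequality is the sum of the two displayed bounds. For $j\in\{a,b\}$ we may assume that $y=j$. The left side is then $\alpha(x')+1$, and the right side is $\alpha(x\wedge x')+\alpha(x\sqcup x')\le\alpha(x')+1$.

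Consider $f_4$. Its rows are nondecreasing, and $f_4(x,\cdot)-f_4(x',\cdot)$ is nondecreasing whenever $x\le x'$. For comparable $x,x'$, the first fact settles the case $\{y,y'\}=\{a,b\}$ and the second settles the case of comparable $y,y'$. If $\{x,x'\}=\{a,b\}$, both terms on the right lie in row $\bot$. This row satisfies the unary inequality, and is pointwise at most each of the rows $a$ and $b$.

Thus the uniform distribution on $\{\wedge,\sqcup\}$ is a binary symmetric fractional polymorphism, and BLP solves $\Phi_4$ by~\cite{KTZ}.
\end{proof}

\begin{lemma}\label{lemma:anchored4}
$\Phi_4$ is anchored.
\end{lemma}
\begin{proof}
For (A1) take $\ind{x=\top}$ and $\ind{x\ne\top}$. For (A2) take $h_{\{a,b,\top\},\top}$.

For (A3) we list nonnegative terms whose common zeros are the three required labelings. Unary terms force $x_{\bot\bot}=\bot$ and $u,v\in\{\bot,\top\}$. The term $h_{\{\top\},\top}(u,v)$ forces $u\le v$.

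For any other variable $x=x_{de}$, choose $c\in\{a,b\}$ with $d,e\in\{\bot,c,\top\}$, and restrict $x$ to this chain by a unary term. For each $j\in\{c,\top\}$, let $z$ be the variable $v$ if $j\le d$, the variable $u$ if $j\le e$ and $j\not\le d$, and the variable $x_{\bot\bot}$ otherwise. Add $h_{U,\top}(x,z)+h_{\{\top\},j}(z,x)$, where $U=\{y:y\ge j\}$. On the allowed labels this sum vanishes exactly when $x\ge j$ is equivalent to $z=\top$. Hence $x$ equals $\bot$, $d$ and $e$ for the three values of $(u,v)$, respectively.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

\begin{lemma}\label{lemma:basic}
{\rm(a)} If $f$ is $L$-convex and $\dom f\ne\varnothing$, then $\delta_{\argmin f}$ is $L$-convex.
{\rm(b)} Let $K$ be a cell of $\Gamma$. A submodular function $h:K^n\to\Rbar$ with nonempty domain, extended by $\infty$, is $L$-convex on $\Gamma^n$.
\end{lemma}
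\begin{proof}
(a) Connectivity is Theorem~\ref{th:DK}(c). If $f^*(P)=f^*(Q)=2\min f$, then~\eqref{eq:L} forces $f^*$ to equal $2\min f$ on $P\cap Q$ and on the support of $c$. This is~\eqref{eq:L} for $\delta_{\argmin f}$.

(b) Any $x,y\in\dom h$ are connected through $x\wedge y$. It suffices to check~\eqref{eq:L} for intersecting cells $P=[p,q]$ and $Q=[p',q']$ with endpoints in $K^n$. Then $P\cap Q=[p\vee p',q\wedge q']$, and the smallest cell containing both is $[p\wedge p',q\vee q']$. So~\eqref{eq:L} is the sum of the submodular inequalities for $p,p'$ and for $q,q'$.
\end{proof}

Applying part (a) to $\mu_\Gamma$ shows that the indicator of equality is $L$-convex. A variable that is repeated within a term can therefore be replaced by copies constrained to be equal. By Theorem~\ref{th:DK}(a), every $g\in\langle\Phi_\Gamma\rangle$ thus has the form
\begin{equation}\label{eq:proj}
g(x)=\min_z G(x,z),\qquad\text{where $G$ is $L$-convex on a power of $\Gamma$.}
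\end{equation}
We may add dummy coordinates to $z$. Hence, after replacing $\Gamma$ by $\Gamma^r$, any interpretation can be assumed to have $r=1$.

\begin{lemma}\label{lemma:gadgets}
Let $g\in\langle\Phi_\Gamma\rangle$ have arity $n$ and nonempty domain.
\begin{itemize}
\item[\rm(a)] If $x\in\dom g$ is not a minimizer, then $g(y)<g(x)$ for some $y$ with $x\sqsubseteq y$ or $y\sqsubseteq x$.
\item[\rm(b)] If $x,y\in(\mathcal L^+_o)^n$ are minimizers of $g$, where $o\in V$, then so is $x\wedge y$.
\item[\rm(c)] For every cell $K$, the restriction of $g$ to $K^n$ is submodular.
\end{itemize}
\end{lemma}
\begin{proof}
Write $g$ as in~\eqref{eq:proj}.

(a) Choose $z$ with $G(x,z)=g(x)$, and apply Theorem~\ref{th:DK}(b) to $G$ at $(x,z)$.

(b) The set $\argmin G$ is closed under $\triangledown$ by Lemma~\ref{lemma:basic}(a) and Theorem~\ref{th:DK}(d). Hence so is its projection $\argmin g$. Put $s=x\triangledown y$. Since $x\wedge y\sqsubseteq x$, we have $s\in I(x\wedge y,y)=[x\wedge y,y]$. Also $s\preceq x$, so $s=x\wedge y$.

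(c) Let $K=[p,q]$; we may assume that $p\ne q$. Let $\phi$ be an operation in the support of the fractional polymorphism of Theorem~\ref{th:DK}(e). For $x,y\in K$ put $X=(x,y,p,q)$ and $Y=(y,x,q,p)$. The indicator of the sublattice $\{X,Y,X\wedge Y,X\vee Y\}$ is $L$-convex by Lemma~\ref{lemma:basic}(b), so $\phi(X,Y)$ lies in this sublattice. Its last two coordinates are equal, so it is $X\wedge Y$ or $X\vee Y$. Which case occurs is determined by $\phi(p,q)$. Thus $\phi$ restricts on $K$ to $\wedge$ or to $\vee$.

Both $\mu_\Gamma(p,\cdot)$ and $-\mu_\Gamma(p,\cdot)$ are submodular on $K$. The polymorphism inequality for these two functions at the pair $p,q$ shows that each case has probability $1/2$. The polymorphism inequality for $g$ is now submodularity on $K^n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:local}: localization}

Fix a weak simulation with $r=1$. Subtract $f(\bot,\ldots,\bot)$ from both $f$ and $\hat f$, so that every instance vanishes at the constant labeling $\bot$. Then
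\begin{equation}\label{eq:sign}
I\ge0\;\Longrightarrow\;\hat I\ge0,\qquad\qquad \min I<0\;\Longrightarrow\;\min\hat I<0.
\end{equation}
For $\gamma\in\mathbb Q$, let $w_\gamma$ be a nonnegative multiple of $w^+$ or $w^-$ with $w_\gamma(\top)=\gamma$. Put $W=w_{-1}$.

Call an instance {\em full} if every term that can be formed from $\Phi$ and its variables occurs in it. Full instances turn the inequalities~\eqref{eq:sign} into equalities:
\begin{itemize}
\item[$(\ast)$] {\em Let $B\ge0$ be full. Let $Q$ be a rational combination of its terms, with coefficients of either sign, that vanishes wherever $B$ does. Then $\hat B(y)=0$ implies $\hat Q(y)=0$.}
\end{itemize}
Indeed, $B+\varepsilon Q$ and $B-\varepsilon Q$ are nonnegative instances for a small rational $\varepsilon>0$. If $\hat B(y)=0$, then all terms are finite at $y$, and~\eqref{eq:sign} gives $\pm\hat Q(y)\ge0$.

We may assume that the instance $A$ in (A3) is full. To achieve this, replace it by
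$$
M\cdot A+\sum_T T+w_\alpha(v)+w_\beta(u),
$$
where $T$ runs over the finitely many terms. Choose $\alpha$ and $\beta$ so that the result vanishes at $\pi_1$ and $\pi_2$, and then choose $M$ large.

Let $B$ be the instance with variables $(x_d)_{d\in\Lambda}$ obtained from $A$ by substituting $x_d$ for each $x_{de}$. It is full and nonnegative. Its only zeros are the constant labeling $\bot$ and the labeling $\mathrm{id}$ given by $x_d=d$.

\myparagraph{Step 1: a scaled copy of $\Phi$ above one node}
Let $I=B+\varepsilon W(x_\top)$. The function $\hat B$ is nonnegative and takes finitely many values. So we can choose a rational $\varepsilon>0$ such that $\hat I(\iota)<0$ implies $\hat B(\iota)=0$, for all $\iota:\Lambda\to V$.

Suppose that $\hat I(\iota)<0$. Applying $(\ast)$ to $Q=T+T(\mathrm{id})\,W(x_\top)$ for each term $T$ gives
\begin{equation}\label{eq:exact}
\hat f(\iota(d))=\lambda f(d)\qquad\text{for all $f\in\Phi$ and all tuples $d$,}
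\end{equation}
where $\lambda=-\hat W(\iota(\top))>0$.

Since $I(\mathrm{id})<0$, there is a labeling $\iota_0$ with $\hat I(\iota_0)<0$. Put $o=\iota_0(\bot)$. By~\eqref{eq:exact}, every $\hat f$ vanishes at $(o,\ldots,o)$. Thus the constant labeling $o$ has value $0$, and does not minimize $\hat I+\delta_{\{o\}}(x_\bot)$.

Apply Lemma~\ref{lemma:gadgets}(a) to this function, and reverse $\Gamma$ if necessary. We obtain $\iota:\Lambda\to\mathcal L^+_o$ with $\iota(\bot)=o$ and $\hat I(\iota)<0$. It satisfies~\eqref{eq:exact} for some $\lambda>0$, which we now fix. Call a map $\Lambda\to\mathcal L^+_o$ {\em exact} if it sends $\bot$ to $o$ and satisfies~\eqref{eq:exact} with this $\lambda$.

\myparagraph{Step 2: a minimal exact map preserves order}
Let $\iota$ be an exact map that is minimal in the pointwise order. The labelings $\iota\circ\pi_1$ and $\iota\circ\pi_2$ are zeros of $\hat A\ge0$. By Lemma~\ref{lemma:gadgets}(b), so is their meet $y$, given by $y_{de}=\iota(d)\wedge\iota(e)$.

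For a term $T$ of $A$, the combination
$$
Q=T+T(\pi_1)\,W(v)+\big(T(\pi_2)-T(\pi_1)\big)\,W(u)
$$
vanishes on the three zeros of $A$. The labeling $y$ assigns $\iota(\top)$ to $v$ and $o$ to $u$, and we have $\hat W(\iota(\top))=-\lambda$ and $\hat W(o)=0$. So $(\ast)$ gives $\hat T(y)=\lambda T(\pi_1)$ for every term $T$.

Fix $d\le e$. Define $\iota'(d)=y_{de}$, and $\iota'(c)=y_{cc}=\iota(c)$ for $c\ne d$. By the last equality, $\iota'$ is exact. Minimality of $\iota$ gives $\iota'=\iota$, that is, $\iota(d)\preceq\iota(e)$.

Put $t=\iota(\top)$ and $K=[o,t]$. This is a cell containing $\iota(\Lambda)$. By Lemma~\ref{lemma:gadgets}(c), each $\hat f$ is submodular on $K^n$. It is finite on $\iota(\Lambda)^n$, and hence on the sublattice $S^n$ generated by this set. Define $\tilde f=\hat f/\lambda$ on $S^n$. Then (a) holds.

\myparagraph{Step 3: lower bounds}
The function $\hat E(\cdot,t)$ is nonnegative, submodular on $S$, and zero on $\iota(\Lambda)$. By (S1) it is zero on $S$.

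Given $J$ and $d$ as in (b), let $\gamma=\min_e J(d,e)$ and consider the instance
$$
J'=M\cdot B+J(x_{d_1},\ldots,x_{d_n},y_1,\ldots,y_\ell)+w_{-\gamma}(x_\top)+M'\sum_{i=1}^{\ell}E(y_i,x_\top).
$$
If $x=\mathrm{id}$, then $J'\ge0$ by the choice of $\gamma$. If $x$ is the constant labeling $\bot$, then $J'\ge0$ for large $M'$, since either all $y_i$ equal $\bot$ or the last sum is positive. For all other $x$ we have $J'\ge0$ once $M$ is large.

By~\eqref{eq:sign}, $\hat J'\ge0$. Evaluating at $x=\iota$ and $y\in S^\ell$ gives $\hat J(\iota(d),y)-\lambda\gamma\ge0$, which is~(b). Adding the subtracted constants back to $f$ and $\tilde f$ preserves (a) and (b). \qed

\subsection{Proof of Theorem~\ref{th:four}}

BLP solves $\Phi_4$ by Lemma~\ref{lemma:tractable}. Suppose that some complex weakly simulates $\Phi_4$. By Lemma~\ref{lemma:anchored4} we can apply Theorem~\ref{th:local}. Write $g=\tilde f_4$, and put
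$$
o=\iota(\bot),\quad p=\iota(a),\quad q=\iota(b),\quad t=\iota(\top),\quad y=p\vee q,\quad z=p\wedge q.
$$
We have $p,q\preceq y\preceq t$ and $o\preceq z$. Property (S2) and Theorem~\ref{th:local}(a) give
\begin{align*}
g(o,y)-g(p,y)&\;\le\;f_4(\bot,\top)-f_4(a,\top)=0,\\
g(o,y)-g(q,y)&\;\ge\;f_4(\bot,b)-f_4(b,b)=0,\\
g(q,y)-g(t,y)&\;\ge\;f_4(b,a)-f_4(\top,a)=2,\\
g(p,z)-g(t,z)&\;\ge\;f_4(a,\bot)-f_4(\top,\bot)=1.
\end{align*}
By Theorem~\ref{th:local}(b), $g\ge0$. The first three lines therefore yield $g(p,y)\ge2$, and the last yields $g(p,z)\ge1$. Submodularity now gives the contradiction
$$
2=f_4(a,a)+f_4(a,b)=g(p,p)+g(p,q)\;\ge\;g(p,y)+g(p,z)\;\ge\;3 .
$$
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:criterion}}

Write $\Phi=\ZeroExt{\mu,F}$. By Theorem~\ref{th:DK}(a), $\Phi\subseteq\langle\Phi_{\Gamma_\Lambda}\rangle$. So its functions are submodular on $\Lambda$, by Lemma~\ref{lemma:gadgets}(c).

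The implication (i)$\Rightarrow$(ii) is trivial. For (iii)$\Rightarrow$(i), let $\varphi:S\to\Lambda$ be the given surjective homomorphism. Define $\hat f=f\circ\varphi$ on $S^n$ and $\hat f=\infty$ elsewhere. These functions are $L$-convex by Lemma~\ref{lemma:basic}(b), and they preserve optimal values. It remains to prove (ii)$\Rightarrow$(iii).

\myparagraph{The language is anchored}
Let $\rho$ be the rank function of $\Lambda$, so that $\mu(x,y)=\rho(x)+\rho(y)-2\rho(x\wedge y)$. For (A1) take $w^+=\mu(\cdot,\bot)=\rho$ and $w^-=\mu(\cdot,\top)=\rho(\top)-\rho$. Up to an additive constant, the function
$$
E(x,y)=\mu(x,y)+\rho(x)-\rho(y)=2\big(\rho(x)-\rho(x\wedge y)\big)
$$
is an instance. It is nonnegative and vanishes exactly when $x\le y$. This gives (A2). For a fixed label $e$, the unary function $E(\cdot,e)$ is also an instance up to a constant.

For (A3), take for each variable $x=x_{de}$ other than $u,v$ the sum
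$$
M\cdot E(x,v)+M\cdot E(x,e)+E(u,x)+\mu(x,d).
$$
For large $M$, and fixed $u,v$, every minimizer satisfies $x\le v\wedge e$. If $(u,v)=(\bot,\bot)$, the unique minimizer is thus $\bot$. If $(u,v)=(\bot,\top)$, it is $d$. If $(u,v)=(\top,\top)$, we minimize $\mu(x,d)-2\rho(x)$ over $x\le e$. Here the unique minimizer is $e$, since $\mu(e,d)\le\mu(x,d)+\rho(e)-\rho(x)$.

Add multiples of $w^\pm(u)$ and $w^\pm(v)$ to equalize the three resulting costs. Finally, add a large multiple of $\mu(u,\{\bot,\top\})+\mu(v,\{\bot,\top\})+E(u,v)$ to exclude all other values of $(u,v)$. This proves (A3).

\myparagraph{Recovering the lattice}
Apply Theorem~\ref{th:local}, and put $\nu=\tilde w^+$. The function $\tilde w^++\tilde w^--\rho(\top)$ is nonnegative, submodular and zero on $\iota(\Lambda)$. By (S1) it is zero on $S$. Hence both $\nu$ and $-\nu$ are submodular, so
\begin{equation}\label{eq:valuation}
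\nu(y)+\nu(y')=\nu(y\wedge y')+\nu(y\vee y')\qquad\text{for all }y,y'\in S.
\end{equation}
It also follows that in Theorem~\ref{th:local}(b) we may use $\rho$ with either sign, replacing it by $\nu$.

The zeros of $\tilde E\ge0$ form a sublattice of $S^2$. It contains all pairs $(\iota(d),\iota(d))$, and hence the diagonal of $S^2$. It also contains $(\iota(\bot),\iota(\top))$. Joining this pair with $(y,y)$ and then meeting with $(y',y')$ shows that
\begin{equation}\label{eq:order}
\tilde E(y,y')=0\qquad\text{whenever }y\preceq y'.
\end{equation}
We have $E(x,x')-2\rho(x)+2\rho(x')\ge0$ on $\Lambda^2$. By Theorem~\ref{th:local}(b) and~\eqref{eq:order}, $\nu$ is therefore nondecreasing.

For a nondecreasing function satisfying~\eqref{eq:valuation}, the relation
$$
y\equiv y'\quad\Longleftrightarrow\quad\nu(y\wedge y')=\nu(y\vee y')
$$
is a lattice congruence~\cite[Chapter~X]{Bir}. We show that $\iota$ induces an isomorphism from $\Lambda$ to $S/{\equiv}$.

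Fix $d,e\in\Lambda$. For every $x\in\Lambda$ we have $\rho(x\wedge d)+\rho(x\wedge e)\le\rho(x)+\rho(d\wedge e)$, that is,
$$
E(x,d)+E(x,e)-2\rho(x)\;\ge\;-2\rho(d\wedge e).
$$
Apply Theorem~\ref{th:local}(b) to this inequality at $y=\iota(d)\wedge\iota(e)$. By~\eqref{eq:order} we get $\nu(y)\le\rho(d\wedge e)=\nu(\iota(d\wedge e))$. Since $y\succeq\iota(d\wedge e)$, equality holds and $y\equiv\iota(d\wedge e)$.

Equation~\eqref{eq:valuation} now gives $\nu(\iota(d)\vee\iota(e))=\rho(d\vee e)$. As $\iota(d)\vee\iota(e)\preceq\iota(d\vee e)$, these two elements are congruent. So the induced map is a lattice homomorphism. It is surjective because $\iota(\Lambda)$ generates $S$. It is injective because $\iota(d)\equiv\iota(e)$ implies $\rho(d\wedge e)=\rho(d\vee e)$. \qed

\subsection{Proof of Theorem~\ref{th:reach}: the hierarchy is strict}

The lattice $\Lambda_m$ is modular, and $\ZeroExt{\mu_m,F}\subseteq\langle\Phi_{\Gamma_{\Lambda_m}}\rangle$. So this language is simulated by $\Gamma_{\Lambda_m}$, and is tractable by Theorem~\ref{th:DK}(e) and~\cite{KTZ}. For subgroups $H\le H'$, consider the chain $H+2^jH'$, $j=m,\ldots,0$. Its successive quotients are vector spaces over $\mathbb F_2$, and a basis of such a quotient spans a cube. Hence $\Gamma_{\Lambda_m}$ has reach at most $m$.

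Powers and reversal do not increase the reach. By Theorem~\ref{th:criterion}, the following lemma therefore completes the proof. It also shows that the reach of $\Gamma_{\Lambda_m}$ is exactly $m$.

\begin{lemma}\label{lemma:doubling}
Let $K$ be a cell of a complex of reach $k$, let $S$ be a sublattice of $K$, and let $\varphi:S\to\Lambda_m$ be a surjective homomorphism. Then $k\ge m$.
\end{lemma}
\begin{proof}
We construct a map $\tau$ on an interval of $K$ that lifts multiplication by $2$. We then show that $\tau$ sends the top of each Boolean pair in this interval below its bottom.

\myparagraph{Lifting subgroups}
Let $\beta(H)$ be the least element of $\varphi^{-1}(H)$. For $y\in S$, we have $\beta(H)\preceq y$ if and only if $H\le\varphi(y)$. Hence $\beta$ preserves joins. Let $o$ be the greatest element of $\varphi^{-1}(0)$, and put $\psi(H)=\beta(H)\vee o$. Then $\psi$ preserves joins and $\varphi(\psi(H))=H$. By the choice of $o$, we have $\psi(H)\wedge\psi(H')=o$ whenever $H\cap H'=0$.

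Let $e_1,e_2,e_3$ be a basis of $(\mathbb Z/2^m\mathbb Z)^3$, and let $e_0=-e_1-e_2-e_3$. Put $a_i=\psi(\langle e_i\rangle)$ for $0\le i\le3$, and $d_i=\psi(\langle e_0+e_i\rangle)$ for $1\le i\le3$. For $\{i,j,l\}=\{1,2,3\}$, the corresponding relations between subgroups give
$$
a_0\preceq a_i\vee d_i,\qquad d_i\preceq a_j\vee a_l,\qquad a_i\wedge(a_j\vee a_l)=o.
$$
Since $e_0$, $e_0+e_1$, $e_0+e_2$ is a basis, we also have
$$
a_0\wedge(d_1\vee d_2)=o,\qquad d_3\preceq a_0\vee d_1\vee d_2.
$$
For $x$ in the interval $[o,a_0]$ of $K$, define
$$
P(x)=(x\vee a_3)\wedge d_3,\qquad\quad \tau(x)=\big(P(x)\vee d_1\vee d_2\big)\wedge a_0\;\in[o,a_0].
$$

\myparagraph{$\tau$ preserves joins}
In a modular lattice, the map $x\mapsto(x\vee c)\wedge b$ preserves joins of elements below $b\vee c$. This holds because meeting with $b$ is an isomorphism from $[c,b\vee c]$ to $[b\wedge c,b]$. The map $\tau$ is a composition of two maps of this kind.

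\myparagraph{$\tau(x)\preceq x$}
For $i=1,2$ put $x_i=(x\vee d_i)\wedge a_i$. By modularity, $x_i\vee d_i=(x\vee d_i)\wedge(a_i\vee d_i)\succeq x$. Therefore
$$
x\;\preceq\;(x_1\vee a_2\vee a_3)\wedge(a_1\vee x_2\vee a_3)\;=\;x_1\vee x_2\vee a_3,
$$
where the equality uses the modular law twice and $a_1\wedge(a_2\vee a_3)=o$. As $d_3\preceq a_1\vee a_2$, it follows that
$$
P(x)\;\preceq\;(x_1\vee x_2\vee a_3)\wedge(a_1\vee a_2)\;=\;x_1\vee x_2\;\preceq\;x\vee d_1\vee d_2 .
$$
Hence $\tau(x)\preceq(x\vee d_1\vee d_2)\wedge a_0=x$.

\myparagraph{$\tau$ lifts doubling}
Let $x\in S\cap[o,a_0]$, and write $\varphi(x)=\langle je_0\rangle$. Then $P(x),\tau(x)\in S$ and $\varphi(P(x))=\langle j(e_0+e_3)\rangle$. Since
$$
e_0+e_3=2e_0-(e_0+e_1)-(e_0+e_2),
$$
we get $\varphi(\tau(x))=\langle2je_0\rangle$. Thus $\varphi(\tau^i(a_0))=\langle2^ie_0\rangle$ for all $i\ge0$. By the choice of $o$,
\begin{equation}\label{eq:nil}
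\tau^i(a_0)=o\quad\Longleftrightarrow\quad i\ge m.
\end{equation}

\myparagraph{Counting Boolean pairs}
Suppose that $y$ covers $x$ in $[o,a_0]$. We claim that $\tau(y)\preceq x$. Otherwise $x\vee\tau(y)=y$. Since $\tau$ preserves joins and $\tau(x)\preceq x$, induction then gives $x\vee\tau^i(y)=y$ for all $i$. For $i=m$ this contradicts $\tau^m(y)\preceq\tau^m(a_0)=o$.

Now let $(p,q)$ be a Boolean pair in $[o,a_0]$. Either $q=p$, or $q$ is a join of elements covering $p$. In both cases $\tau(q)\preceq p$. The interval $[o,a_0]$ is a cell, so $o$ and $a_0$ are joined by a sequence of $k$ Boolean pairs. Hence $\tau^k(a_0)=o$, and~\eqref{eq:nil} gives $k\ge m$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lattices}}

If $\Lambda$ is modular, then its submodular functions are $L$-convex on powers of $\Gamma_\Lambda$, by Lemma~\ref{lemma:basic}(b). Suppose that $\Lambda$ is not modular. Then it contains a pentagon, that is, elements $a<b$ and $c$ with
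$$
a\wedge c=b\wedge c=:z,\qquad a\vee c=b\vee c=:i.
$$

On any finite lattice, the functions $\ind{\cdot\not\le d}$ and $\ind{\cdot\not\ge d}$ are submodular. The function $\sigma(x)=-3^{\mathrm{height}(x)}$ is submodular, with strict inequality on every incomparable pair.

\myparagraph{An anchored language}
For (A1) take $\ind{x\ne\bot}$ and $\ind{x\ne\top}$. For (A2) take $\ind{x\ne\bot}\cdot\ind{y\ne\top}$, which is submodular by rearrangement, as in Lemma~\ref{lemma:tractable}.

For (A3), note that every nonempty chain $C\subseteq\Lambda^2$ is the set of minimizers of a submodular function on $\Lambda^2$. For large $M$, one such function is
$$
\sigma(x)+\sum_{d\in C}\big(M+\sigma(d)\big)\big(\ind{x\not\le d}+\ind{x\not\ge d}\big).
$$
Indeed, it equals $(|C|-1)M+\sum_{d\in C}\sigma(d)$ on $C$, and is at least $|C|M-O(1)$ elsewhere. Use such functions to restrict each pair of variables to the corresponding projection of the chain $\{\bot,\pi_1,\pi_2\}$. Then $(u,v)$ takes one of its three allowed values, and the restrictions on $(u,x_{de})$ and $(v,x_{de})$ determine $x_{de}$. This gives (A3).

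\myparagraph{Two more functions}
Put $h=\ind{\cdot\not\ge b}$. For $j\in\{a,c\}$, let $g_j$ be the sum of the functions $\ind{\cdot\not\le d}$, $d\in\Lambda$, that take equal values at $j$ and at $i$. Then $g_j$ is nondecreasing and submodular, and $g_j(j)=g_j(i)$. Since $i=a\vee c$, every $d$ contributes to $g_a$ or to $g_c$. So $g_a+g_c$ is strictly increasing and integer-valued, and $h+g_a+g_c$ is nondecreasing.

For $x\in\Lambda$ define a unary submodular function
$$
R_x=\begin{cases}
h+g_a+g_c&\text{if }x\le z,\\
h+g_c&\text{if }x\le a\text{ and }x\not\le z,\\
0&\text{if }x\le c\text{ and }x\not\le z,\\
h&\text{otherwise.}
\end{cases}
$$
For $x\le x'$ the difference $R_x-R_{x'}$ is nondecreasing. Together with submodularity of $R_{x'}$, this gives $R_x(y)+R_{x'}(y')\ge R_x(y\wedge y')+R_{x'}(y\vee y')$. Hence $G(x,y)=R_x(y)+M\sigma(x)$ is submodular on $\Lambda^2$ for large $M$.

Let $G'$ be the result of the same construction in the dual lattice, with the roles of $a$ and $b$ exchanged. There $h$ is replaced by $h'=\ind{\cdot\not\le a}$. Add $G$ and $G'$ to the anchored language, and suppose that some complex weakly simulates the result. Apply Theorem~\ref{th:local}.

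\myparagraph{The contradiction}
For $x\in\Lambda$ put $r_x=\tilde G(\iota(x),\cdot)-M\sigma(x)$. This is a nonnegative submodular function on $S$, and $r_x\circ\iota=R_x$. Let $y=\iota(a)\vee\iota(c)$, so that $\iota(a),\iota(c)\preceq y\preceq\iota(i)$. By (S1), $r_c(y)=0$. By (S2), and since $h(i)=0$,
\begin{align*}
r_z(y)-r_c(y)&\;\le\;R_z(i)-R_c(i)=g_a(i)+g_c(i),\\
r_z(y)-r_a(y)&\;\ge\;R_z(a)-R_a(a)=g_a(i),\\
r_a(y)-r_i(y)&\;\ge\;R_a(c)-R_i(c)=g_c(i).
\end{align*}
Together these give $r_i(y)\le0$. Thus $r_i$ vanishes at $y$ and at $\iota(b)$. By (S1) it vanishes at $s=(\iota(a)\vee\iota(c))\wedge\iota(b)$.

The conclusions of Theorem~\ref{th:local} are self-dual. So the corresponding row $r'$ of $\tilde G'$, which satisfies $r'\circ\iota=h'$, vanishes at $\iota(a)\vee(\iota(c)\wedge\iota(b))$. This element equals $s$, because $S$ is modular and $\iota(a)\preceq\iota(b)$.

On the other hand, $h+h'\ge1$ on $\Lambda$, since no $x$ satisfies $b\le x\le a$. Theorem~\ref{th:local}(b) then gives $r_i(s)+r'(s)\ge1$, a contradiction. \qed

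\section{Open questions}\label{sec:open}

Our lower bounds allow the gain over a constant labeling to be distorted arbitrarily, but they do not allow additive errors.
\begin{itemize}
\item Is there $\varepsilon>0$ such that every interpretation of $\Phi_4$, in every extended modular complex, has $|\min\hat I-\min I|\ge\varepsilon$ for some instance $I$ of total weight $1$?
\end{itemize}
Two further questions concern exact simulation.
\begin{itemize}
\item The complexes used in~\cite{DK} for $\ZeroExt{\mu,F}$ have reach less than $|D|$, and Theorem~\ref{th:reach} shows that reach $\Omega(\log|D|)$ can be necessary. What is the correct order of growth?
\item Is it decidable whether a given finite language is simulated by some extended modular complex?
\end{itemize}

\end{document}
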